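# Unavoidable Exposure in Uniform Language Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much privacy is still possible for a language class that can be generated uniformly but not privately. We show that the loss comes in whole examples. Every uniformly generatable class has an integer $k$, its exposure number, such that for every fixed $\varepsilon>0$ the optimal $\delta$ of an $(\varepsilon,\delta)$-differentially private generator with $n$ examples is $(k+o(1))/n$. On a suitable population, every generator allows $k$ of its examples to be decoded from its output. Conversely, some generator gives up at most $k$ examples and protects all others with negligible $\delta$. The classes with $k=0$ are those of finite nested branching dimension. We also determine the exposure number of convex subsets of $\mathbb Q^d$. It is $1$ for $d\le2$ and $2$ for $d\ge3$, and it becomes exactly $d$ once a language may contain a single outlier.

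## 1 Introduction

In uniform language generation [KM24], an algorithm receives $n$ distinct examples from an unknown member of a class $\mathcal C$ and must produce infinitely many further elements of that language. Raman, Li, and Tewari [RLT25] proved that this is possible exactly when the closure dimension $\mathsf{CDim}(\mathcal C)$ is finite.

Wang and Ye [WY26] added the requirement of $(\varepsilon,\delta)$-differential privacy with $\delta=o(1/n)$. They showed that it can be met exactly when a second parameter, the nested branching dimension $\mathsf{NBDim}(\mathcal C)$, is also finite. This condition is restrictive. It already fails for intervals of rationals.

Failing the condition does not mean that every example is at risk. A generator can work from $\mathsf{CDim}(\mathcal C)+1$ randomly chosen examples and ignore the rest. Together with the lower bound in [WY26], this places the optimal $\delta$ of such a class between
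$$\frac1{12n}\qquad\text{and}\qquad\frac{\mathsf{CDim}(\mathcal C)+1}{n}$$
when $\varepsilon\le1$. The two ends can be arbitrarily far apart. Moreover, although $\delta=k/n$ is often illustrated by a mechanism that publishes $k$ random records [DR14], nothing in the definition of privacy makes $n\delta$ an integer or ties it to particular records. We therefore ask:

*How many of its examples must a generator expose?*

### 1.1 Main Results

For $n>\mathsf{CDim}(\mathcal C)$, let $\delta_n(\mathcal C,\varepsilon)$ be the infimum of all $\delta$ for which $\mathcal C$ has an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n$. In Section 4 we define an integer $\mathsf{ex}(\mathcal C)$, the exposure number. Informally, it is the number of examples that two samples must share before a generator can be made to agree on them.

**Theorem 1.1.** *Let $\mathsf{CDim}(\mathcal C)<\infty$ and $k=\mathsf{ex}(\mathcal C)$. There is $\alpha>0$ such that, for every fixed $\varepsilon>0$,*
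$$\frac kn\le\delta_n(\mathcal C,\varepsilon)\le\frac{k+O(n^{-\alpha})}{n}.$$
*Moreover, $k=0$ if and only if $\mathsf{NBDim}(\mathcal C)<\infty$.*

Thus $n\delta_n$ always converges, and its limit is an integer that does not depend on $\varepsilon$. For instance, a single generator with $\varepsilon=100$ and $\delta=2.99/n$, at one sample size, implies generators with $\varepsilon=0.01$ and $\delta=(2+o(1))/n$. The theorem also replaces the threshold $1/(12n)$ by the sharp value $1/n$.

The next two theorems imply Theorem 1.1 and show that $k$ counts actual examples.

**Theorem 1.2.** *Let $\mathsf{CDim}(\mathcal C)<\infty$ and $k=\mathsf{ex}(\mathcal C)$. There is $\alpha>0$ such that, for every $\varepsilon>0$ and all sufficiently large $n$, some randomized algorithm maps each dataset $x\in\mathcal X^n$ to a pair $(T_x,Z_x)$, with $T_x\subseteq[n]$ and $|T_x|\le k$, satisfying the following.*

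1. *The map $x\mapsto Z_x$ is a uniform generator for $\mathcal C$.*
2. *For all $x$ and $i$, we have $\Pr[i\in T_x]\le(k+n^{-\alpha})/n$.*
3. *If $x,x'$ differ only in position $i$, then for every event $O$,*
$$\Pr[(T_x,Z_x)\in O,\ i\notin T_x]\le e^\varepsilon\Pr[(T_{x'},Z_{x'})\in O,\ i\notin T_{x'}]+\exp(-n^\alpha).$$

**Theorem 1.3.** *Let $\mathcal A$ be any uniform generator for $\mathcal C$ with sample size $n$, and let $k=\mathsf{ex}(\mathcal C)$. For all $N\ge n$ and $\eta>0$, there are an $N$-element subset $U$ of some language in $\mathcal C$ and a decoder $g$, taking values in the $k$-subsets of $U$, such that*
$$\Pr\bigl[g(\mathcal A(x))\subseteq\{x_1,\dots,x_n\}\bigr]\ge1-\eta$$
*for every sequence $x$ of $n$ distinct elements of $U$.*

Finally, we compute the exposure number for a geometric family. Let $\mathsf{Conv}_{d,t}$ consist of the languages $(K\cap\mathbb Q^d)\cup F$, where $K\subseteq\mathbb R^d$ is convex, $K\cap\mathbb Q^d$ is infinite, and $F\subseteq\mathbb Q^d$ is a set of at most $t$ outliers.

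**Theorem 1.4.** *For all $d\ge1$ and $t\ge0$,*
$$\mathsf{ex}(\mathsf{Conv}_{d,t})=\begin{cases}1&\text{if }t=0\text{ and }d\le2,\\ 2&\text{if }t=0\text{ and }d\ge3,\\ d&\text{if }t\ge1.\end{cases}$$

In particular, generating from an interval or a planar convex set takes two examples, but only one has to be exposed.

### 1.2 Related Work

**Private Generation.** The closest work is [WY26], whose model we adopt. Besides the bound $1/(12n)$, it proves that $\delta\ge1/n$ when the finite-intersection Helly number exceeds $n$. It does not distinguish further among classes that are not privately generatable. Mehrotra, Velegkas, Yu, and Zhou [MVYZ26] consider privacy under continual release, and Li, Han, Jiang, and Gao [LHJG26] study error rates for random samples. We know of no earlier integrality theorem for the optimal $\delta$.

**Tracing and Interior Points.** Fingerprinting codes rule out $\delta=o(1/n)$ by identifying one record [BUV14], and they do so for the interior point problem on unbounded domains [BNSV15]. Attacks that identify many records are known in stochastic convex optimization [ADH+24, VHA+25]. On finite grids, a point in the convex hull can be found privately [BMNS19, KSS20]. Our results match the number of identifiable records exactly with an algorithm, for every class.

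**Stability and Privacy.** The case $k=0$ of our upper bound follows the known route from stability to privacy [BLM20], including the use of correlated sampling [BGH+23, KKMV23]. Our score is a version of the distance to instability [DL09, TS13], and we use amplification by subsampling [KLN+11]. The new step is to obtain stability relative to $k$ examples while spreading the choice of these examples evenly.

**Ramsey Methods.** We homogenize output probabilities as Alon, Livni, Malliaris, and Moran do [ALMM19]. Our geometric upper bound rests on a theorem of Pór [Pór18]. Locating a point by $d$ positions along a rapidly growing sequence is an idea from the study of weak $\varepsilon$-nets [BMN11].

## 2 Technical Overview

An output that is valid for a sample remains valid when more examples from the target are added. A generator with many examples can therefore compare its answers on small subsamples. The exposure number records how small the intersection of two agreeing subsamples can be made.

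### 2.1 Upper Bound

**From two samples to many.** Correlated sampling turns the answers into a random coloring of the subsamples. Suppose every population of a fixed size is likely to contain two equally colored subsamples that share at most $k$ points. We show that a larger population is then likely to have a color that survives many deletions, provided $k$ designated points are kept.

**Spreading the exposure.** Removing the designated points and repeating gives disjoint designated sets, enough to cover almost the whole dataset. Choosing one uniformly exposes each example with probability about $k/n$. This choice is unstable, so we also give every valid candidate a small probability that decays with its fragility. The resulting likelihood ratios are polynomially large, and subsampling reduces them to $e^\varepsilon$.

### 2.2 Lower Bound

If the exposure number is $k$, every generator has a large population on which samples sharing fewer than $k$ points have nearly disjoint output distributions. The maximum likelihood estimate of the sample then contains $k$ true examples. Passing to a random subpopulation removes its false guesses.

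### 2.3 Convex Sets

On a suitable subsequence of the moment curve, a real statistic of the output is unlikely to fall between two consecutive points unless one of them is in the sample. We obtain lower bounds by finding statistics that must fall next to different examples. For the upper bound, we show that $d$ shared examples determine a box, up to a small distortion, whichever auxiliary examples are used to compute it.

## 3 Preliminaries

The example space $\mathcal X$ is countably infinite and has a fixed enumeration. A class $\mathcal C$ is a nonempty family of infinite subsets of $\mathcal X$, called languages. We give $\mathcal P(\mathcal X)$ the product $\sigma$-algebra. Algorithms are not subject to computational restrictions.

A finite set $S$ is *realizable* if some language contains it. Its *closure* $\langle S\rangle$ is the intersection of all such languages. Closures grow with $S$. We write $\hat x$ for the set of entries of a sequence $x$, and call $x$ *proper* if its entries are distinct and $\hat x$ is realizable.

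### 3.1 Generation and Privacy

A *uniform generator* with sample size $n$ is a randomized map $\mathcal A$ on $\mathcal X^n$ with the following property. Whenever $x$ consists of distinct elements of some $L\in\mathcal C$, the output $\mathcal A(x)$ is almost surely an infinite subset of $L\setminus\hat x$. A union bound over $\mathcal X$ then gives $\mathcal A(x)\subseteq\langle\hat x\rangle$ almost surely [WY26, Lemma 6.2].

The closure dimension is the supremum of the sizes of realizable sets with finite closure. It is $-1$ if $\bigcap\mathcal C$ is infinite.

An algorithm is *$(\varepsilon,\delta)$-differentially private* [DMNS06] if $\Pr[\mathcal A(x)\in O]\le e^\varepsilon\Pr[\mathcal A(x')\in O]+\delta$ for all events $O$ and all $x,x'\in\mathcal X^n$ that differ in one position. This includes datasets that are not proper.

The nested branching dimension enters only through the following result.

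**Theorem 3.1** ([WY26, Theorem 1.1]). *If $\mathsf{CDim}(\mathcal C)<\infty$, then $\delta_n(\mathcal C,1)=o(1/n)$ if and only if $\mathsf{NBDim}(\mathcal C)<\infty$.*

### 3.2 Correlated Sampling

The *overlap* of two distributions $P,P'$ with densities $p,p'$ is
$$\omega(P,P')=\int\min(p,p')=1-d_{\mathrm{TV}}(P,P').$$

**Lemma 3.2** ([AS19, Theorem 2]). *Countably many real random variables can be coupled so that any two of them, at total variation distance $\tau$, differ with probability at most $2\tau/(1+\tau)$.*

In this coupling, two variables agree with probability at least half their overlap. The lemma applies to random subsets of $\mathcal X$, which can be encoded as points of the Cantor set.

## 4 Overlaps and the Exposure Number

**Definition 4.1 (Selector).** A *selector* of size $m\ge1$ assigns to each realizable $m$-set $S$ a distribution $P_S$ on the infinite subsets of $\langle S\rangle$.

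**Definition 4.2 (Exposure Number).** A class has *$k$-overlaps* if there are a selector of some size $m$, an integer $N\ge m$, and $c>0$ such that every realizable $N$-set contains $m$-subsets $S,S'$ with
$$|S\cap S'|\le k\qquad\text{and}\qquad\omega(P_S,P_{S'})\ge c.$$
We allow $S=S'$. The *exposure number* $\mathsf{ex}(\mathcal C)$ is the least $k\ge0$ for which $\mathcal C$ has $k$-overlaps.

We always have $\mathsf{ex}(\mathcal C)\le\mathsf{CDim}(\mathcal C)+1$. To see this, take $m=N=\mathsf{CDim}(\mathcal C)+1$, output $\langle S\rangle$, and let $S=S'$. If the closure dimension is $-1$, use the constant output $\bigcap\mathcal C$ instead.

In applications it is convenient to specify the output only on well-chosen ordered tuples.

**Lemma 4.3.** *Let $G$ be a randomized map from tuples of at most $m$ distinct points to subsets of $\mathcal X$, and let $c>0$. Suppose every realizable $N$-set contains two such tuples $u,u'$ with the following properties:*

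- *They have at most $k$ common entries.*
- *Almost surely, $G(u)$ and $G(u')$ are infinite subsets of $\langle\hat u\rangle$ and $\langle\hat u'\rangle$, respectively.*
- *The distributions of $G(u)$ and $G(u')$ have overlap at least $c$.*

*Then $\mathsf{CDim}(\mathcal C)<\infty$, and $\mathcal C$ has $k$-overlaps, witnessed by selectors of every sufficiently large size.*

*Proof.* Every realizable $N$-set has infinite closure, so $\mathsf{CDim}(\mathcal C)<N$. Let $m'\ge\max(m,N)$. Given a realizable $m'$-set $S$, apply $G$ to a uniformly chosen tuple of at most $m$ distinct points of $S$. If the result is not an infinite subset of $\langle S\rangle$, replace it by $\langle S\rangle$. This defines a selector.

In a realizable set of size $N+2m'$, find $u,u'$ among $N$ of the points. Pad them with disjoint sets of other points to obtain $m'$-sets $S,S'$. Then $|S\cap S'|\le k$ and $\omega(P_S,P_{S'})\ge c(m'+1)^{-m}$. ∎

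Every positive exposure number occurs, even for classes of Littlestone dimension at most $2$. Such classes are privately learnable [BLM20].

**Lemma 4.4.** *For each $k\ge1$, some countable class has exposure number $k$ and Littlestone dimension at most $2$.*

*Proof.* Let $\mathcal X$ be the disjoint union of $\mathbb N$ and one countably infinite block $B_T$ for each $k$-subset $T\subseteq\mathbb N$. The languages are the sets $\mathcal X\setminus(B_T\cup\{i\})$ with $i\in T$. An online learner makes at most two mistakes if it predicts membership unless the point, or its block, has been seen to be absent. This bounds the Littlestone dimension.

A point of $B_T$ lies in $\langle S\rangle$ exactly when $S$ meets $B_T$ or contains $T$. Hence all $k$-sets have infinite closure, and the exposure number is at most $k$. For finite $S,S'\subseteq\mathbb N$, we have $\langle S\rangle\cap\mathbb N=S$. An infinite subset of $\langle S\rangle\cap\langle S'\rangle$ must therefore meet some $B_T$ with $T\subseteq S\cap S'$. Positive overlap thus forces $|S\cap S'|\ge k$. ∎

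## 5 Upper Bound

This section proves Theorem 1.2. Fix a selector and parameters $m,N,c$ that witness $k$-overlaps. Implicit constants depend only on $k,m,N,c$.

### 5.1 Robust Pairs

By Lemma 3.2, there is a random function $f$ on the realizable $m$-sets with $f(S)\sim P_S$ and
$$\Pr[f(S)=f(S')]\ge\omega(P_S,P_{S'})/2.$$
After discarding a null event, every $f(S)$ is an infinite subset of $\langle S\rangle$.

**Definition 5.1 (Robust Pair).** Let $W$ be realizable, and let $T\subseteq W$ have size at most $k$. The pair $(T,Z)$ is *$r$-robust for $f$ in $W$* if, for every $R\subseteq W\setminus T$ with $|R|<r$, some $m$-set $S\subseteq W\setminus R$ has $f(S)=Z$.

**Lemma 5.2.** *Let $r\ge1$ and $M=\lceil4^{N+1}N/c\rceil\, r$. Every realizable $M$-set $W$ has an $r$-robust pair for $f$ with probability at least $c/4$.*

*Proof.* A *collision* is a pair of $m$-sets $S,S'$ with $|S\cap S'|\le k$ and $f(S)=f(S')$. Let $U$ be a uniform $N$-subset of $W$, independent of $f$. By the choice of the selector, $U$ contains a collision with probability at least $c/2$.

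Now fix an $f$ for which $W$ has no $r$-robust pair. For each $m$-set $S\subseteq W$ and each $T\subseteq S$ with $|T|\le k$, there is a set $R(S,T)\subseteq W\setminus T$ of size less than $r$ that meets every $m$-set $S'\subseteq W$ with $f(S')=f(S)$.

Suppose $U$ contains a collision $S,S'$, and put $T=S\cap S'$. Then $S'$ contains a point of $R(S,T)$. This point is outside $T$ and hence outside $S$. So $U\setminus S$ meets $R(S,T)$.

For fixed $S$ and $T$, conditional on $S\subseteq U$, this last event has probability at most $r(N-m)/(M-m)\le rN/M$. Each $U$ contains at most $4^N$ pairs $(S,T)$. For this $f$, a collision therefore occurs with probability at most $4^NrN/M\le c/4$. Averaging over $f$ gives
$$c/2\le\Pr[W\text{ has an }r\text{-robust pair}]+c/4.\qquad∎$$

### 5.2 Scores

We first treat datasets $y\in\mathcal X^s$. Put $r=\lceil\sqrt s\rceil$ and take $M$ from Lemma 5.2. Assume that $s$ is large enough that $s>r+M$. Draw independent copies $f_1,\dots,f_\ell$ of $f$, where $\ell=\lceil8s/c\rceil$, and call this list the *seed*.

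A set of positions $I\subseteq[s]$ *supports* $Z$ if $f_j(S)=Z$ for some $j$ and some realizable $m$-set $S\subseteq\{y_i:i\in I\}$. A *candidate* is a pair $(T,Z)$ with $T\subseteq[s]$, $|T|\le k$, and $Z\subseteq\mathcal X$. It *exposes* the positions in $T$. We add one special candidate $\bot$, which exposes no position.

**Definition 5.3 (Score).** The score $q_y(T,Z)$ is the largest $q\in\{0,\dots,r\}$ such that $[s]\setminus R$ supports $Z$ for every $R\subseteq[s]\setminus T$ with $|R|<q$. The score $q_y(\bot)$ is the smaller of $r$ and the Hamming distance from $y$ to the nearest proper dataset.

At most $B=\ell s^m(s+1)^k+1$ candidates have positive score.

**Lemma 5.4.** *If $y,y'$ differ only in position $i$ and the candidate $a$ does not expose $i$, then $|q_y(a)-q_{y'}(a)|\le1$.*

*Proof.* This is clear for $\bot$. Let $a=(T,Z)$, and let $R\subseteq[s]\setminus T$ have size less than $q_y(a)-1$. Since $i\notin T$, the complement of $R\cup\{i\}$ supports $Z$ in $y$, and hence also in $y'$. Thus $q_{y'}(a)\ge q_y(a)-1$. The other direction is symmetric. ∎

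Call the seed *good for $y$* if every realizable $M$-subset of $\hat y$ has an $r$-robust pair for some $f_j$. By Lemma 5.2,
$$\Pr[\text{the seed is not good for }y]\le2^s(1-c/4)^\ell\le e^{-s}.\tag{1}$$

**Lemma 5.5.** *If the seed is good for $y$, there is a distribution $\nu_y$ on candidates of score $r$ that exposes each position with probability at most $k/(s-r-M)$.*

*Proof.* If $q_y(\bot)=r$, use the point mass at $\bot$. Otherwise there is a set $I$ of at least $s-r$ positions whose entries are distinct and form a realizable set. Among any $M$ positions of $I$, goodness supplies an $r$-robust pair. Identifying entries with their positions turns it into a candidate of score $r$.

If $k=0$, one such candidate suffices. Otherwise choose candidates successively, each time among $M$ positions of $I$ that have not yet been exposed. This can be done $\lfloor(s-r-M)/k\rfloor+1$ times. The exposed sets are disjoint, so a uniform choice from this list has the required property. ∎

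### 5.3 Selection

We define an algorithm $\mathcal B$ on $\mathcal X^s$. It first draws the seed. If the seed is good for $y$, it outputs each candidate $a$ of positive score with probability
$$w_y(a)=\frac{2^{q_y(a)-r}}{s^2B}.$$
These probabilities sum to at most $s^{-2}$. With the remaining probability it draws a candidate from $\nu_y$. The candidate $\bot$ is reported as $(\varnothing,\mathcal X)$.

If the seed is not good for $y$, the algorithm outputs $(\varnothing,\langle\hat y\rangle)$ when $y$ is proper and $(\varnothing,\mathcal X)$ otherwise.

For fixed $y$, the choices in Lemma 5.5 depend only on the equalities among finitely many values $f_j(S)$, so they can be made measurably.

**Lemma 5.6.** *Write $\mathcal B(y)=(T,Z)$. Then $Z$ is infinite, and $Z\subseteq\langle\hat y\rangle$ if $y$ is proper. Each position belongs to $T$ with probability at most $(k+O(s^{-1/2}))/s$. If $y,y'$ differ at most in position $i$, then for every event $O$,*
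$$\Pr[\mathcal B(y)\in O,\ i\notin T]\le\Gamma\Pr[\mathcal B(y')\in O,\ i\notin T]+\beta,$$
*where $\Gamma=2s^2B$ and $\beta=2^{1-r}+2e^{-s}$.*

*Proof.* Every supported set equals some $f_j(S)$ with $S\subseteq\hat y$, so it is an infinite subset of $\langle S\rangle$. If $y$ is proper, then $\bot$ has score zero and is never chosen, and $\langle\hat y\rangle$ is infinite because $s\ge m$. This proves the first claim. The exposure probability is at most $k/(s-r-M)+s^{-2}$, and $r+M=O(\sqrt s)$. This proves the second.

For the third, fix a seed that is good for both datasets, and let $\pi_y(a)$ be the probability of choosing $a$. Since $\nu_y$ is supported on score $r$, every candidate satisfies $\pi_y(a)\le2^{q_y(a)-r}$. Suppose $a$ does not expose $i$ and $q_y(a)\ge2$. By Lemma 5.4, it has positive score in $y'$, and
$$\pi_{y'}(a)\ge w_{y'}(a)\ge\frac{2^{q_y(a)-1-r}}{s^2B}\ge\frac{\pi_y(a)}\Gamma.$$
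The candidates of score one have total probability at most $2^{1-r}$. Summing over candidates, averaging over the seed, and applying (1) to both datasets completes the proof. ∎

### 5.4 Subsampling and Removing the Inputs

*Proof of Theorem 1.2.* Let $s=\lfloor n^{1/(m+k+5)}\rfloor$ and $p=s/n$. Since $\Gamma=O(s^{m+k+3})$, we have $p\Gamma\to0$.

On input $x\in\mathcal X^n$, choose a uniform injection $\sigma:[s]\to[n]$, compute $(T,Z)=\mathcal B(x\circ\sigma)$, and set $\mathcal A_0(x)=(\sigma(T),Z)$. If $x$ is proper, then so is $x\circ\sigma$, and $Z\subseteq\langle\hat x\rangle$. Each position is exposed with probability at most $(k+O(s^{-1/2}))/n$.

Let $x,x'$ differ only in position $i$. It suffices to consider events $O$ that consist of pairs not exposing $i$. Let $\theta$ be the probability that $\mathcal A_0(x)\in O$, conditional on $i$ not being sampled. This number is the same for $x'$, so
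$$\Pr[\mathcal A_0(x')\in O]\ge(1-p)\theta.$$

Now condition on $i$ being sampled, say $\sigma(j)=i$. Obtain $\sigma'$ by replacing $\sigma(j)$ with a uniform position outside the image of $\sigma$. Then $\sigma'$ is uniform among the injections that avoid $i$. The datasets $x\circ\sigma$ and $x\circ\sigma'$ differ at most in position $j$, and $\sigma(T)=\sigma'(T)$ whenever $j\notin T$. Applying Lemma 5.6 for each $(\sigma,\sigma')$ and averaging bounds the conditional probability of $O$ by $\Gamma\theta+\beta$. For large $n$, it follows that
$$\Pr[\mathcal A_0(x)\in O]\le(1-p+p\Gamma)\theta+\beta\le e^\varepsilon\Pr[\mathcal A_0(x')\in O]+\beta.\tag{2}$$

To remove the inputs, we use the device of [WY26, Section 5.5]. List $Z$ in the order of the enumeration, split it into $2^n$ infinite parts by the residue of the index, and keep a uniformly random part. This is post-processing, so it preserves (2). Then delete $\hat x$ from that part. On any dataset, the deletion changes the output with probability at most $n2^{-n}$.

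The result is a uniform generator that satisfies (2) with $\beta+(1+e^\varepsilon)n2^{-n}$ in place of $\beta$. All three claims now hold for large $n$ with $\alpha=1/(3(m+k+5))$. ∎

## 6 Lower Bound

### 6.1 Decoding Examples

*Proof of Theorem 1.3.* We may assume $k\ge1$ and $\eta<1$. For each realizable $n$-set $S$, let $P_S$ be the distribution of the output of $\mathcal A$ on a uniformly random ordering of $S$. This is a selector.

Put $\eta'=\eta/N^n$, and choose an integer $M\ge2nN/\eta'$. Since $\mathcal C$ does not have $(k-1)$-overlaps, there is a realizable $M$-set $W$ such that
$$\omega(P_S,P_{S'})<\frac{\eta'}{2\binom Mn}$$
for all $n$-sets $S,S'\subseteq W$ with $|S\cap S'|<k$.

Take densities $p_S$, for the $n$-sets $S\subseteq W$, with respect to a common measure. Let $G(Z)$ be the set $S$ that maximizes $p_S(Z)$, with ties broken in a fixed order. On the event $G(Z)=S'$ we have $p_S(Z)=\min(p_S(Z),p_{S'}(Z))$. Hence $P_S[G(Z)=S']\le\omega(P_S,P_{S'})$, and summing over $S'$ gives
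$$P_S\bigl[|G(Z)\cap S|<k\bigr]\le\eta'/2.\tag{3}$$

Draw a uniform $N$-subset $U\subseteq W$, then a uniform sequence $x$ of $n$ distinct elements of $U$, and let $Z=\mathcal A(x)$. Given $(x,Z)$, the set $U\setminus\hat x$ is a uniform $(N-n)$-subset of $W\setminus\hat x$. It therefore meets $G(Z)$ with probability at most $nN/M\le\eta'/2$. Together with (3), this shows that with probability at least $1-\eta'$, the set $G(Z)\cap U$ has at least $k$ elements and is contained in $\hat x$.

Fix a $U$ for which this holds conditionally. Let $g(Z)$ consist of the first $k$ elements of $G(Z)\cap U$, or of a fixed $k$-subset of $U$ if there are fewer. The failure probability averaged over at most $N^n$ sequences $x$ is at most $\eta'$. For each single sequence it is thus at most $\eta$. ∎

**Corollary 6.1.** *If $\mathcal A$ is an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n$ and $\varepsilon<\infty$, then $\delta\ge\mathsf{ex}(\mathcal C)/n$.*

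*Proof.* Take $U$ and $g$ from Theorem 1.3 with $N>n$, and let $x$ be a uniform sequence of $n$ distinct elements of $U$. Obtain $x^{(i)}$ by replacing $x_i$ with a uniform element of $U\setminus\hat x$. Given $x^{(i)}$, the removed entry $x_i$ is uniform on the $N-n$ remaining elements of $U$. Hence $\Pr[x_i\in g(\mathcal A(x^{(i)}))]\le k/(N-n)$. Applying privacy for each fixed pair $(x,x^{(i)})$ yields
$$k(1-\eta)\le\sum_{i=1}^n\Pr[x_i\in g(\mathcal A(x))]\le\frac{e^\varepsilon nk}{N-n}+n\delta.$$
Let $N\to\infty$ and $\eta\to0$. ∎

### 6.2 Combining the Bounds

*Proof of Theorem 1.1.* The lower bound is Corollary 6.1. By items 2 and 3 of Theorem 1.2, the generator constructed there is $(\varepsilon,\delta)$-differentially private with
$$\delta=\frac{k+n^{-\alpha}}n+\exp(-n^\alpha).$$
This gives the upper bound. In particular, $k=0$ exactly when $\delta_n(\mathcal C,1)=o(1/n)$, and Theorem 3.1 gives the last assertion. ∎

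## 7 Convex Sets

We prove Theorem 1.4. Every finite subset of $\mathbb Q^d$ is realizable in $\mathsf{Conv}_{d,t}$. We use two facts about closures.

- **(C1)** If a rational point lies in the convex hulls of $t+1$ disjoint subsets of $S$, then it lies in $\langle S\rangle$. Indeed, for any language containing $S$, one of these subsets avoids the outliers.
- **(C2)** If $|S|\ge3$, then $\langle S\rangle\subseteq\operatorname{conv}S$. If also $t\ge1$, then $\langle S\rangle\subseteq\operatorname{conv}(S\setminus\{x\})\cup\{x\}$ for each $x\in S$. In both cases the rational points of the right-hand side form a language containing $S$.

### 7.1 Obstructions on the Moment Curve

Let $V=\{2,4,8,\dots\}$.

**Lemma 7.1.** *For each $m$-set $S\subseteq V$, let $z_S$ be a random point of $\mathbb R^d$. Let $\mathcal W$ be a finite family of measurable functions $\mathbb R^d\times V^2\to\mathbb R$. For all $N$ and $\eta>0$, there is a set $H=\{h_0<\dots<h_{2N}\}\subseteq V$ with the following property. For every $m$-set $S\subseteq H$, with probability at least $1-\eta$ the point $z=z_S$ satisfies*
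$$w(z,a,b)\in(h_i,h_{i+1}]\quad\Longrightarrow\quad\{h_i,h_{i+1}\}\cap(S\cup\{a,b\})\ne\varnothing\tag{4}$$
*for all $w\in\mathcal W$, all $a,b\in H$, and all $0\le i<2N$.*

*Proof.* Let $\eta'=\eta/(|\mathcal W|(2N+1)^3)$. Color each $(m+3)$-set $Y\subseteq V$ by the list of probabilities $\Pr[w(z_S,a,b)\le v]$, rounded down to multiples of $\eta'$. The list ranges over $w\in\mathcal W$, $m$-sets $S\subseteq Y$, and $a,b,v\in Y$, and it is indexed by their positions in $Y$. There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set. Let $H$ consist of its $2N+1$ smallest elements.

Suppose $h_i,h_{i+1}\notin S\cup\{a,b\}$. Pad $S\cup\{a,b,h_i\}$ and $S\cup\{a,b,h_{i+1}\}$ to size $m+3$ with elements of the homogeneous set above $H$. Corresponding elements occupy the same positions in the two sets. Therefore $\Pr[h_i<w(z_S,a,b)\le h_{i+1}]\le\eta'$, and a union bound finishes the proof. ∎

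**Lemma 7.2.** *The exposure number of $\mathsf{Conv}_{d,t}$ is at least $1$. It is at least $d$ if $t\ge1$, and at least $2$ if $d\ge3$.*

*Proof.* Identify $v\in V$ with the point $(v,v^2,\dots,v^d)$. Suppose a selector of size $m$ witnesses $k$-overlaps with parameters $N,c$. By Lemma 4.3, we may assume $m\ge3$. For $S\subseteq V$, a set $Z\sim P_S$ is infinite and, by (C2), bounded. Let $z_S$ be its first point outside $V$.

For $z\in\mathbb R^d$, put $z_0=1$. Let $\Lambda_z$ be the linear functional on polynomials in $s$ of degree at most $d$ defined by $\Lambda_z(s^j)=z_j$. If $z$ is a convex combination of points of $V$, then $\Lambda_z(p)$ is the corresponding average of the values of $p$.

We apply Lemma 7.1 with $\eta=c/3$ and the following functions, each set to zero where it is undefined:

- For $j\in[d]$, the ratio $w_j=z_j/z_{j-1}$, which does not depend on $a,b$.
- If $d\ge3$, the unique zero $w_0(z,a,b)$ of the affine function $v\mapsto\Lambda_z((s-v)(s-a)(s-b))$.

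Let $U=\{h_1,h_3,\dots,h_{2N-1}\}$. For $x\in U$, write $x^-$ and $x^+$ for its neighbors in $H$. Each interval $(h_i,h_{i+1}]$ has exactly one endpoint in $U$.

There are $m$-sets $S,S'\subseteq U$ with $|S\cap S'|\le k$ and overlap at least $c>2\eta$. Consequently, there is a single point $z\in\langle S\rangle\cap\langle S'\rangle$ outside $V$ that satisfies (4) for both $S$ and $S'$. We use it to find common elements of $S$ and $S'$.

*One common element.* By (C2), each $w_j$ with $j\in[d]$ is a weighted average of the elements of $S$. It therefore lies in $(x_j^-,x_j^+]$ for a unique $x_j\in U$. Applying (4) with $a,b\in S$ gives $x_j\in S$, and likewise $x_j\in S'$. Hence $k\ge1$.

*The case $t\ge1$.* The Cauchy–Schwarz inequality gives $z_j^2\le z_{j-1}z_{j+1}$, so $x_1\le\dots\le x_d$. Suppose $x_j=x_{j+1}=x$, and consider
$$p(s)=s^{j-1}(s-w_j/2)(s-2w_{j+1}).$$
Since $V$ consists of powers of two, each element of $S\setminus\{x\}$ is either at most $x^-/2<w_j/2$ or at least $2x^+\ge2w_{j+1}$. Thus $p\ge0$ on $S\setminus\{x\}$, and (C2) gives $\Lambda_z(p)\ge0$. However,
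$$\Lambda_z(p)=z_{j+1}-\Bigl(\frac{w_j}2+2w_{j+1}\Bigr)z_j+w_jw_{j+1}z_{j-1}=-\frac{w_jz_j}2<0.$$
So $x_1,\dots,x_d$ are distinct, and $k\ge d$.

*The case $d\ge3$.* Fix $x\in S\cap S'$ and let
$$\psi(a,b)=\Lambda_z\bigl((s-a)(s-x)(s-b)\bigr).$$
The point $z$ is a convex combination of $S$ with positive weight on $S\setminus\{x\}$. The cubic above is positive on $S\setminus\{x\}$ when $(a,b)=(h_0,x^+)$, and negative there when $(a,b)=(x^-,h_{2N})$. Hence
$$\psi(h_0,x^+)>0>\psi(x^-,h_{2N}).$$
The function $\psi$ is affine in each variable. If $\psi(x^-,x^+)\le0$, then $w_0(z,x,x^+)\in(h_0,x^-]$. Otherwise $w_0(z,x,x^-)\in(x^+,h_{2N}]$.

In either case, consider the interval $(h_i,h_{i+1}]$ containing this value. Neither of its endpoints is one of the two parameters passed to $w_0$. By (4), its endpoint in $U$ belongs to both $S$ and $S'$. This endpoint differs from $x$, so $k\ge2$. ∎

### 7.2 Exposing $d$ Examples

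We need the following theorem of Pór. A short proof is included in Appendix A.

**Lemma 7.3** ([Pór18, Theorem 1.3]). *Fix $D\ge1$, $q>1$, and $n$. Every sufficiently long sequence of vectors in $\mathbb R^{D+1}$, any $D+1$ of which are independent, has a subsequence $v_1,\dots,v_n$ with the following property. There are linear coordinates $\varphi_0,\dots,\varphi_D$, positive on each $v_i$, whose ratios $\rho_j=\varphi_j/\varphi_{j-1}$ satisfy $\rho_j(v_{i+1})\ge q\rho_j(v_i)$ for all $j\in[D]$ and $i<n$.*

**Lemma 7.4.** *For all $t\ge0$, we have $\mathsf{ex}(\mathsf{Conv}_{d,t})\le d$.*

*Proof.* We verify the hypotheses of Lemma 4.3. Color the subsets of size at most $d+2$ according to whether they are affinely independent. By Ramsey's theorem, every sufficiently large set has a large subset that spans an affine subspace $A$ of some dimension $D\in[d]$, and in which any $D+1$ points are affinely independent.

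Lift each point $x$ to $(1,x)$, and apply Lemma 7.3 in the span of the lifts, with $q$ large in terms of $d$. Divide the resulting subsequence, in order, as
$$Y_0,\ x_1,\ Y_1,\ \dots,\ x_D,\ Y_D,$$
where each block $Y_i$ has $2(t+1)$ points. A *transversal* consists of one point from each block. Split the blocks into $2(t+1)$ disjoint transversals. Let $u$ list $x_1,\dots,x_D$ and $t+1$ of the transversals, and let $u'$ list $x_1,\dots,x_D$ and the other $t+1$. These tuples share $D\le d$ entries.

We now define $G$. The length of a tuple determines $D$. Take its first transversal, and multiply the lifts of these points by positive factors to obtain a basis $\tilde y_0,\dots,\tilde y_D$ with the following property: for each $j$, the lift of $x_j$ has equal positive coefficients on $\tilde y_{j-1}$ and $\tilde y_j$. Draw $D+1$ independent uniform vectors from the box
$$\Bigl\{\sum_{i=0}^D\lambda_i\tilde y_i:\lambda\in[1,2]^{D+1}\Bigr\},$$
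and output the rational points whose lifts lie in the cone they generate. When the factors exist, they are unique up to a common multiple, which does not affect the output distribution. On all other tuples, $G$ outputs $\mathbb Q^d$.

To analyze $G$, rescale the coordinates $\varphi_j$ so that $\rho_j(x_j)=1$ for every $j$, and let $\mathbf e_0,\dots,\mathbf e_D$ be the corresponding basis. A point of $Y_i$ has $\rho_j\ge q$ for $j\le i$ and $\rho_j\le1/q$ for $j>i$. Its lift is therefore a positive multiple of $\mathbf e_i+O(1/q)$. In the same way, the lift of $x_j$ is a positive multiple of $\mathbf e_{j-1}+\mathbf e_j+O(1/q)$. The implicit constants depend only on $d$.

It follows that the factors exist for both $u$ and $u'$, and that they can be normalized so that $\tilde y_i=\mathbf e_i+O(1/q)$. Both boxes are then images of $[1,2]^{D+1}$ under linear maps $I+O(1/q)$. For large $q$, their uniform distributions have overlap at least $1/2$, and both boxes lie in the cone of every transversal.

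Thus $G(u)$ and $G(u')$ have overlap at least $2^{-(d+1)}$, and by (C1) they lie in the respective closures. Almost surely, each is the set of rational points of a $D$-dimensional simplex in $A$. This set is infinite because $A$ is spanned by rational points. ∎

### 7.3 Exposing One Example in the Plane

Here we use countability. An example bounds the fineness of all examples enumerated before it. The last element of a sample plays a similar role in monotone compression schemes [BHM+19].

**Lemma 7.5.** $\mathsf{ex}(\mathsf{Conv}_{2,0})\le1$.

*Proof.* For $x\in\mathbb Q^2$, consider the finitely many points enumerated no later than $x$. Choose $\Delta(x)>0$ below all their nonzero distances, all nonzero absolute differences of their first coordinates, and all nonzero absolute differences of slopes of nonvertical lines through two of them. We again apply Lemma 4.3.

By Ramsey's theorem, every sufficiently large set contains points $x_1,\dots,x_6$, in the order of enumeration and with first coordinates $a_1,\dots,a_6$, such that:

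- The sign of $a_j-a_i$ is the same for all $i<j$.
- All increasing triples have the same orientation, possibly zero.
- The inequality $|a_l-a_j|\le|a_j-a_i|$ holds either for all $i<j<l$ or for none.

Suppose first that the points are collinear. Two of them, $y$ and $y'$, lie on the same side of $x_6$. On a pair $(x,y)$, let $G$ output the rational points of the segment of length $\Delta(x)$ from $x$ toward $y$. It gives the same valid output on $(x_6,y)$ and $(x_6,y')$.

Otherwise, we use triples. On $(y,x,y')$, let $b$ be the smaller of $\Delta(x)$ and the horizontal distance from $x$ to $y'$. Let $G$ draw $\lambda$ uniformly from $(0,\Delta(x)b/2]$ and output the rational points of the vertical segment of length $\lambda$ from $x$ toward the line $yy'$. Where this is undefined, it outputs $\mathbb Q^2$. We take $u=(x_1,x_4,x_5)$ and $u'=(x_2,x_4,x_6)$.

By symmetry, assume that $a_1<\dots<a_6$ and that the points lie on the graph of a strictly convex function. Write $\Delta=\Delta(x_4)$ and $b_l=\min(\Delta,a_l-a_4)$, and let $\sigma_{ij}$ be the slope of $x_ix_j$. For $i\in\{1,2\}$ and $l\in\{5,6\}$, we have
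$$\sigma_{4l}-\sigma_{i4}>\sigma_{34}-\sigma_{i4}\ge\Delta,\qquad a_4-a_i\ge\Delta.$$
The chord $x_ix_l$ therefore passes above $x_4$ at height
$$(\sigma_{4l}-\sigma_{i4})\frac{(a_4-a_i)(a_l-a_4)}{a_l-a_i}\ge\frac{\Delta b_l}2.$$
So both outputs are infinite subsets of the respective closures.

If the inequality in the third item always holds, then $a_6-a_4\le2(a_5-a_4)$. If it never holds, then $a_5-a_4>a_4-a_3\ge\Delta$. In both cases $b_5\le b_6\le2b_5$, so the two output distributions have overlap at least $1/2$. The tuples share only $x_4$. ∎

*Proof of Theorem 1.4.* Lemma 7.2 gives all the lower bounds. Lemma 7.4 gives the upper bound when $t\ge1$ or $d=1$, and Lemma 7.5 covers $d=2$ with $t=0$. For $t=0$ and $d\ge3$, any two points have infinite closure, so the exposure number is at most $\mathsf{CDim}(\mathsf{Conv}_{d,0})+1=2$. ∎

## 8 Discussion

Uniformly generatable classes form a strict hierarchy indexed by the number of examples that must be exposed. The privately generatable classes of [WY26] are its lowest level.

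**Describing the higher levels.** Like the representation dimension for pure private learning [BNS19], the exposure number is defined by the existence of a randomized object. Level zero also has a description by forbidden trees. We do not know whether the higher levels admit one.

**The second-order term.** For convex sets in dimension at least three, working from two random examples matches our lower bound, so $\delta_n=2/n$ exactly. In general, the exponent $\alpha$ in Theorem 1.1 depends on the size of the selector. We leave open how quickly $n\delta_n$ approaches its limit in the worst case.

## A Proof of Lemma 7.3

We may assume $n\ge2D+1$ and $q>D$. By Ramsey's theorem and a choice of orientation, we may also assume that any $D+1$ of the vectors, taken in order, have positive determinant.

Consider $D+3$ vectors in order and an index $j\in[D]$. Let $a,b,b',c$ be the vectors in positions $j,\dots,j+3$. Write $[v,v']$ for the determinant of the list in which these four are replaced by $v,v'$, and put
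$$\xi_j=\frac{[a,b]\,[b',c]}{[a,b']\,[b,c]}.$$
Color each $(D+3)$-tuple by the set of $j$ with $\xi_j\le1/q$, and pass to a long homogeneous subsequence.

We claim that its color contains every $j$. Fix its first $j-1$ and last $D-j$ vectors, and call the others $u_0,\dots,u_L$. The bracket is an area form on the two-dimensional quotient by the fixed vectors. Positive rescaling does not change $\xi_j$, so we may arrange that $[u_0,u_i]=1$ for $i\ge1$. In the quotient we then have $u_i=u_1-y_iu_0$ for some reals $y_i$, and $[u_i,u_l]=y_l-y_i$. In particular, the $y_i$ increase.

For four of these numbers $y<y'<y''<y'''$,
$$\xi_j=\frac{y'-y}{y''-y}\cdot\frac{y'''-y''}{y'''-y'},$$
and both factors are at most one. Take a smallest gap between consecutive $y_i$. If $L$ is large, at least $q+2$ other gaps lie on one side of it. Pairing it with the farthest gap on that side makes one factor at most $1/q$. This proves the claim.

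Now take vectors $a_1,\dots,a_D,v_1,\dots,v_n,c_1,\dots,c_D$ in order from the homogeneous subsequence, and define
$$\varphi_j(v)=\det(a_1,\dots,a_j,v,c_{j+1},\dots,c_D),\qquad0\le j\le D.$$
These functionals are positive on each $v_i$. The quotient $\rho_j(v_i)/\rho_j(v_{i+1})$ equals $\xi_j$ for the tuple $(a_1,\dots,a_j,v_i,v_{i+1},c_j,\dots,c_D)$, so it is at most $1/q$.

It remains to check that the functionals are independent. Rescale them so that $\rho_j(v_{2j})=1$ for each $j\in[D]$. The matrix with entries $\varphi_j(v_{2i+1})/\varphi_i(v_{2i+1})$, for $0\le i,j\le D$, has ones on the diagonal and positive off-diagonal entries at most $1/q<1/D$. It is strictly diagonally dominant and hence invertible. ∎
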